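# Mann iterates with long memory: convergence beyond concentrating matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Combettes and Pennanen for generalized Mann iterates in Hilbert spaces is extended from concentrating matrices to matrices that satisfy a scalar Harnack inequality. This class contains all regular segmenting matrices, the Cesàro matrices of all positive orders, and moving averages over growing windows. We keep the original demiclosedness condition on the operators and impose weighted conditions that allow vanishing relaxations and nonsummable errors. The iterates then converge weakly outside a set of indices of finite weight. For a single firmly nonexpansive operator and vanishing errors, the whole sequence converges weakly. Among matrices with no Halpern-type anchor, we characterize those for which the means always converge weakly.

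## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. Throughout, $A=[\alpha_{n,j}]_{n,j\ge0}$ is a lower triangular matrix such that

$$\alpha_{n,j}\ge0,\qquad \sum_{j=0}^n\alpha_{n,j}=1,\qquad \lim_{n\to\infty}\alpha_{n,j}=0,\tag{1}$$

the last property being called regularity. The means of a sequence $(x_n)$ are $\overline x_n=\sum_{j\le n}\alpha_{n,j}x_j$. To construct a fixed point of $R\colon\mathcal H\to\mathcal H$, Mann [17] introduced the process

$$x_{n+1}=R\,\overline x_n.\tag{2}$$

Its classical theory concerns *segmenting* matrices, for which

$$\alpha_{n+1,j}=(1-\alpha_{n+1,n+1})\alpha_{n,j}\qquad(j\le n).\tag{3}$$

The means then obey a one-step recursion. Assuming $\operatorname{Fix}R\ne\varnothing$, Dotson [9] proved their weak convergence when $R$ is quasi-nonexpansive, $R-\mathrm{Id}$ is demiclosed, and $0<\liminf\alpha_{n,n}\le\limsup\alpha_{n,n}<1$. Groetsch [12] did so when $R$ is nonexpansive and $\sum\alpha_{n,n}(1-\alpha_{n,n})=\infty$.

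Combettes and Pennanen [7] dispensed with (3). Let $\mathfrak T$ be the class, introduced in [1], of operators $T\colon\mathcal H\to\mathcal H$ such that $\langle z-Ty\mid y-Ty\rangle\le0$ for all $y\in\mathcal H$ and $z\in\operatorname{Fix}T$. They studied the algorithm

$$x_{n+1}=\overline x_n+\lambda_n(T_n\overline x_n+e_n-\overline x_n),\qquad T_n\in\mathfrak T,\quad e_n\in\mathcal H.\tag{4}$$

They called $A$ *concentrating* if a sequence $(\xi_n)$ in $\mathbb R_+$ converges whenever

$$\xi_{n+1}\le\overline\xi_n+\varepsilon_n\quad(n\in\mathbb N),\qquad\text{with }\varepsilon_n\ge0\text{ and }\textstyle\sum\varepsilon_n<\infty.\tag{5}$$

Their main result [7, Thm. 3.5] assumes that $A$ is concentrating, that $S=\bigcap_n\operatorname{Fix}T_n\neq\varnothing$, that $\lambda_n\in[\delta,2-\delta]$ for some $\delta>0$, that $\sum\|e_n\|<\infty$, and that $(T_n)$ has a demiclosedness property (Condition 3.1 below). It asserts that $(x_n)$ converges weakly to a point in $S$, and strongly under a demicompactness condition.

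Combettes and Glaudin extended this theorem to affine combinations and composite operators [5], and found further concentrating matrices [6]. For nonnegative coefficients, however, the hypothesis of [5] is equivalent to concentration (Remark 2.8). Concentration fails for the arithmetic means, for every Cesàro matrix of positive order, and for moving averages whose windows grow without bound. Recent work on the stability of (2) for linear maps can be found in [10].

The aim of this paper is to cover such long-memory processes. We associate with $A$ weights $\pi_k\in[0,1]$ and an index $\theta(A)\in[0,1]$, and we introduce the class of *Harnack* matrices. We show that

$$A\text{ is concentrating}\ \Rightarrow\ \theta(A)=0\ \Rightarrow\ \theta(A)<1\ \Rightarrow\ A\text{ is Harnack}.$$

The long-memory matrices just mentioned all satisfy $\theta(A)=0$.

Suppose that $A$ is Harnack, that $S\ne\varnothing$, and that Condition 3.1 holds. Suppose also that $\lambda_n\in\,]0,2]$, that $\limsup\lambda_n<2$, that $\sum\pi_{n+1}\lambda_n=\infty$, and that $(\lambda_ne_n)$ is bounded with $\sum\pi_{n+1}\lambda_n\|e_n\|<\infty$. Theorem 3.5 then provides a point $x\in S$ with the following properties.

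- $x_n\rightharpoonup x$ outside a set $B$ of indices such that $\sum_{k\in B}\pi_k<\infty$. If $A$ is concentrating, $B$ is finite.
- $\overline x_n\rightharpoonup x$ if $\theta(A)=0$.
- $x_n\rightharpoonup x$ if $\lambda_ne_n\to0$ and, for instance, all the $T_n$ equal one firmly nonexpansive operator.

When the rows of $A$ overlap sufficiently, $\lambda_n\equiv2$ is allowed too. It follows that (2), with Cesàro means of any positive order, converges weakly for every nonexpansive $R$ with a fixed point. Theorem 3.7 shows that the exceptional sets $B$ cannot be reduced, that the Harnack property is necessary for this class of errors, and that $\theta(A)=0$ is necessary for the means to converge in all cases if $A$ has no anchor. Negative coefficients, which [5] allows, are not considered.

Section 2 is devoted to Harnack matrices. The convergence theorem and its converses are proved in Section 3, and Section 4 contains applications.

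## 2. HARNACK AVERAGING MATRICES

Inequalities between sequences are termwise, $1_B$ is the indicator sequence of $B\subset\mathbb N$, and $\alpha_n(B)=\sum_{j\in B}\alpha_{n,j}$. For a real sequence $\xi$, set $(P\xi)_0=0$ and $(P\xi)_{n+1}=\overline\xi_n$. The operator $P$ preserves order and, by (1), limits. Put

$$\Delta=\mathrm{Id}-P,\qquad G=\Delta^{-1}=\sum_{m\ge0}P^m,$$

the sum being finite in each coordinate. The matrix $[g_{n,k}]$ of $G$ is lower triangular, and

$$g_{k,k}=1,\qquad g_{n+1,k}=\sum_{j\le n}\alpha_{n,j}g_{j,k}\quad(n\ge k).\tag{6}$$

Thus $g_{n,k}\in[0,1]$ is the probability that the Markov chain which jumps from $m+1$ to $j$ with probability $\alpha_{m,j}$ visits $k$ when started at $n$. (A different use of random walks in the study of (2) appears in [8].) The *weights* of $A$, which are akin to the absolute probabilities of [3], are

$$\pi_k=\liminf_{n\to\infty}g_{n,k}.\tag{7}$$

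Since $\xi=G\Delta\xi$, Fatou's lemma gives

$$\Delta\xi\ge0\quad\Rightarrow\quad\sum_k\pi_k(\Delta\xi)_k\le\liminf\xi.\tag{8}$$

For $J\in\mathbb N$, the $k$th term of $\Delta1_{]J,\infty[}$ is $\alpha_{k-1}([0,J])$ if $k>J$, and $0$ otherwise. Hence

$$\sum_{m\ge J}\pi_{m+1}\alpha_m([0,J])\le1.\tag{9}$$

We say that $A$ has *no anchor* if

$$(\forall J\in\mathbb N)\qquad\lim_{M\to\infty}\ \sup_n\sum_{k>M}g_{n,k}\,\alpha_{k-1}([0,J])=0.\tag{10}$$

This holds if the columns of $A$ are summable. It excludes schemes of Halpern type [13], such as $\overline x_n=(x_0+nx_n)/(n+1)$.

A set $B\subset\mathbb N$ is *light* if its weight $\pi(B)=\sum_{k\in B}\pi_k$ is finite. A real sequence $\xi$ *converges essentially* to $\ell$ if $\{n:|\xi_n-\ell|>\eta\}$ is light for every $\eta>0$. This is an instance of ideal convergence [15].

**Definition 2.1.** *$A$ is* Harnack *if there exists $C\ge1$ such that, for every sequence $\varepsilon\ge0$,*

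$$\sup G\varepsilon\le C\,(\sup\varepsilon+\liminf G\varepsilon).\tag{11}$$

The letter $C$ is reserved for this constant. We begin with two elementary facts.

**Lemma 2.2.** *Let $\xi$ be a sequence in $[0,b]$ and let $K\ge0$. Suppose that, for every $\eta>0$, there is a set $B$ such that $G1_B\le K$ and $\xi_n\le\eta$ for all large $n\notin B$. Then, for every integer $L\ge1$,*

$$\limsup\xi\le bK/L+L\limsup(\Delta\xi)^+.$$

*Proof.* Let $d=\limsup(\Delta\xi)^+$. Iterating $\xi\le P\xi+d+o(1)$ gives, for each fixed $m$,

$$\xi\le P^m\xi+md+o(1)\le\eta+bP^m1_B+md+o(1).$$

Average over $0\le m<L$, use $\sum_mP^m1_B\le K$, and let $\eta\downarrow0$. ∎

**Lemma 2.3.** *Let $A$ be Harnack, let $t>0$, and suppose that $\Delta f\ge0$ and $\liminf f\le t/(2C)$. Then $G1_{\{f\ge t\}}\le2C$.*

*Proof.* Note that $f=G\Delta f\ge0$. Let $D\subset\{f\ge t\}$ be finite and set $K=\sup G1_D<\infty$. The inequality $(G1_D)_n\le Kf_n/t$ is clear for $n\in D$. For $n\notin D$ it follows by induction, because $(G1_D)_n=(PG1_D)_n$ and $Pf\le f$. Hence (11) gives $K\le C+K/2$. Now let $D$ increase to $\{f\ge t\}$. ∎

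**Proposition 2.4.** *Let $A$ be Harnack. Then:*

(i) *$A$ has no anchor.*

(ii) *Every bounded sequence $\xi$ such that $\Delta\xi\ge0$ converges essentially.*

(iii) *$g_{n,k}\to\pi_k$ for every $k$, the set $\mathbb N$ is not light, and*

$$\sup G\varepsilon\le C\Big(\sup\varepsilon+\sum_k\pi_k\varepsilon_k\Big)\qquad(\varepsilon\ge0),\tag{12}$$

$$\pi_k=\sum_{m\ge k}\pi_{m+1}\alpha_{m,k}\qquad(k\in\mathbb N).\tag{13}$$

(iv) *If a sequence $\xi$ in $[0,b]$ converges essentially to $0$, then $\limsup\xi\le2Cb/L+L\limsup(\Delta\xi)^+$ for every integer $L\ge1$. In particular, $\xi_n\to0$ if $(\Delta\xi)_n^+\to0$.*

*Proof.* Let $\pi'$ be the pointwise limit of a subsequence of the rows of $G$. If $\varepsilon\ge0$ has finite support, then $\liminf G\varepsilon\le\sum\pi'_k\varepsilon_k$. By (11) and truncation, (12) therefore holds for all $\varepsilon\geq 0$ with $\pi'$ in place of $\pi$.

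(i): Let $\varepsilon^J=\Delta1_{]J,\infty[}$. Then $\varepsilon^J_k\to0$ by (1), and $\sum\pi'_k\varepsilon^J_k\le1$ by Fatou's lemma. The inequality just obtained yields $\sup G(\varepsilon^J1_{]M,\infty[})\to0$ as $M\to\infty$, which is (10).

(ii): Let $0\le\xi\le b$, $\ell=\liminf\xi$, and $\eta>0$. Choose $J$ such that $u=\xi-\ell+\eta$ is nonnegative on $]J,\infty[$. By (i), choose $M\ge J$ such that $bG(\varepsilon^J1_{]M,\infty[})\le\eta$. Since $u\ge-b$, for $k>M$ we have

$$\big(\Delta(u1_{]M,\infty[})\big)_k=(\Delta\xi)_k+\sum_{j\le M}\alpha_{k-1,j}u_j\ge-b\,\varepsilon_k^J.$$

Hence $f=u1_{]M,\infty[}+bG(\varepsilon^J1_{]M,\infty[})$ satisfies $\Delta f\ge0$ and $\liminf f\le2\eta$. By Lemma 2.3, the set $D=\{f\ge4C\eta\}$ satisfies $G1_D\le2C$, so it is light by (8). Finally, $|\xi_n-\ell|\le4C\eta$ for every $n>M$ outside $D$.

(iii): Apply the preceding argument to $\xi_n=g_{n,k}$, for which $\ell=\pi_k$. It shows that $\zeta=(\xi-\pi_k)^+$ satisfies the hypothesis of Lemma 2.2 with $K=2C$. By (6) and convexity, $(\Delta\zeta)_n\le0$ for $n>k$. Thus $\zeta_n\to0$, that is, $g_{n,k}\to\pi_k$. Consequently $\pi'=\pi$, and (12) holds.

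Since $(P^m1_{\mathbb N})_n\to1$ for each $m$, the sequence $G1_{\mathbb N}$ is unbounded, and (12) forces $\pi(\mathbb N)=\infty$. Finally, $G=\mathrm{Id}+GP$ gives $g_{n,k}=\sum_{m\ge k}g_{n,m+1}\alpha_{m,k}$ for $n>k$. By (10), we may let $n\to\infty$ under the sum.

(iv): After finitely many deletions, $\{\xi>\eta\}$ becomes a set $B$ with $\pi(B)\le1$. Then $G1_B\le2C$ by (12), and Lemma 2.2 applies. ∎

The next lemma takes over the role that concentration plays in [7].

**Lemma 2.5.** *Let $A$ be Harnack and let $\xi,\beta,\varepsilon$ be sequences in $\mathbb R_+$. Suppose that $\varepsilon$ is bounded, that $\sum\pi_{n+1}\varepsilon_n<\infty$, and that*

$$\xi_{n+1}\le\overline\xi_n-\beta_n+\varepsilon_n\qquad(n\in\mathbb N).$$

*Then $\xi$ is bounded and converges essentially, and $\sum\pi_{n+1}\beta_n<\infty$.*

*Proof.* Let $p=(\Delta\xi)^+$ and $q=(\Delta\xi)^-$, so that $0\le\xi=Gp-Gq$. Since $p_{n+1}\le\varepsilon_n$, (12) shows that $Gp$ is bounded. Hence so are $\xi$ and $Gq$. Both $Gp$ and $Gq$ converge essentially by Proposition 2.4(ii). Lastly, $\beta_n\le\varepsilon_n+q_{n+1}$, and $\sum\pi_kq_k<\infty$ by (8). ∎

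To recognize Harnack matrices, we measure the mass that the rows of $A$ can place on a light set:

$$\theta(A)=\sup_{B\text{ light}}\ \limsup_{n\to\infty}\alpha_n(B).\tag{14}$$

Only lower bounds on the weights are needed to bound $\theta(A)$ from above. If $\theta(A)=0$ and a bounded sequence $\xi$ converges essentially to $\ell$, then plainly $\overline\xi_n\to\ell$.

**Lemma 2.6.** *Suppose that $g_{n,k}\to\pi_k$ for every $k$, that $\theta(A)>\gamma>0$, and that $\eta>0$. Then there is a set $B\subset\mathbb N\setminus\{0\}$ such that $\limsup\alpha_n(B)\ge\gamma$ and $\liminf\overline{(G1_B)}_n\le\eta$.*

*Proof.* Take a light set $B_0$ with $\limsup\alpha_n(B_0)>\gamma$. By (1), we may delete finitely many elements so that $0\notin B_0$ and $\pi(B_0)<\eta$. Choose successively $0=m_0<n_1<m_1<n_2<\cdots$ such that

$$\alpha_{n_i}\big(B_0\cap\,]m_{i-1},n_i]\big)>\gamma,\qquad\sum_{k\in B_0,\ k\le n_i}g_{m_i+1,k}<\eta.$$

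Let $B=\bigcup_i\big(B_0\cap\,]m_{i-1},n_i]\big)$. Then $\alpha_{n_i}(B)>\gamma$ and, by (6), $\overline{(G1_B)}_{m_i}=\sum_{k\in B,\,k\le m_i}g_{m_i+1,k}<\eta$. ∎

**Theorem 2.7.**

(i) *If $\theta(A)<1$, then $A$ is Harnack.*

(ii) *$\theta(A)=0$ if and only if $(\overline\xi_n)$ converges for every sequence $\xi\ge0$ that satisfies* (5).

(iii) *$A$ is concentrating if and only if $\liminf\pi_k>0$. In this case, light sets are finite and $\theta(A)=0$.*

*Proof.* (i): We establish an isoperimetric inequality, and then use the level set argument familiar from Cheeger's inequality for Markov chains [16].

Fix $\vartheta\in\,]\theta(A),1[$. There exist $N\ge1$ and $\delta>0$ such that

$$D\subset[N,\infty[\ \text{ and }\ \pi(D)\le\delta\quad\Rightarrow\quad\sup_n\alpha_n(D)\le\vartheta.\tag{15}$$

Otherwise there would be sets $D_i\subset[i,\infty[$ and indices $n_i\ge i$ with $\pi(D_i)\le2^{-i}$ and $\alpha_{n_i}(D_i)>\vartheta$, and the light set $\bigcup D_i$ would contradict (14). Set $\sigma=(1-\vartheta)/2$ and $c=\sigma^2\delta/32$.

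Let $\varepsilon\ge0$ be such that the right-hand side of (11) is finite. Put $f=G(\varepsilon1_{[N,\infty[})$, take $t>c^{-1}\liminf f$, and let $h=\min\{f/t,1\}$. Then $h$ vanishes on $[0,N[$, $\liminf h\le c$, and $\Delta h\ge0$ by concavity. Write $w_{k,j}=\pi_k\alpha_{k-1,j}$ for $k\ge1$. Thus $w_{k,j}=0$ for $j\ge k$, and $\sum_jw_{k,j}=\pi_k$. For $k\ge1$,

$$\big(\Delta(2h-h^2)\big)_k=2(1-h_k)(\Delta h)_k+\sum_j\alpha_{k-1,j}(h_k-h_j)^2.$$

Hence (8) yields

$$\sum_{k,j}w_{k,j}(h_k-h_j)^2\le2c.\tag{16}$$

Likewise, applying (8) to $h1_{]a,\infty[}$ gives

$$\sum_{k>a\ge j}w_{k,j}h_j\le c\qquad(a\in\mathbb N).\tag{17}$$

Let $W$ be a finite subset of $\{h>1/2\}$. Scan $W$ in increasing order and divide it into consecutive groups, closing a group as soon as its weight exceeds $\delta$. At most $\pi(W)/\delta$ groups are closed, and only the last group may remain open. We estimate $\sum_{k,j\in W}w_{k,j}$ in two parts.

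- A group deprived of its largest element has weight at most $\delta$. By (15), the pairs $j<k$ that lie in a common group contribute at most $\vartheta\pi(W)$.
- For any other pair $j<k$, the index $j$ lies in a closed group whose largest element $a$ satisfies $j\le a<k$. By (17), these pairs contribute at most $2c$ per closed group.

Since $\vartheta+2c/\delta\le1-\sigma$, we obtain

$$\sigma\,\pi(W)\le\sum_{k\in W,\ j\notin W}w_{k,j}.\tag{18}$$

Now let $\phi=(h-1/2)^+$, fix $M$, and set $Q=\sum_{k\le M}\pi_k\phi_k^2$. Apply (18) to $W=\{k\le M:\phi_k^2>s\}$ and integrate over $s>0$. By the Cauchy–Schwarz inequality and (16),

$$\sigma Q\le\sum_{j<k\le M}w_{k,j}(\phi_k^2-\phi_j^2)^+\le2\sum_{j<k\le M}w_{k,j}\phi_k|h_k-h_j|\le2\sqrt{2cQ}.$$

Thus $Q\le8c/\sigma^2=\delta/4$ for every $M$. Since $\phi=1/2$ on $\{f\ge t\}$, this set has weight at most $\delta$. By (15),

$$f_{n+1}\le\overline f_n+\sup\varepsilon\le t+\vartheta\max_{j\le n}f_j+\sup\varepsilon,$$

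so that $f\le(t+\sup\varepsilon)/(1-\vartheta)$ by induction. Since $f\le G\varepsilon\le f+N\sup\varepsilon$, letting $t\downarrow c^{-1}\liminf f$ proves (11).

(ii): If $\theta(A)=0$, the means converge by (i) and Lemma 2.5. Conversely, suppose that they always converge. Each column of $G$ satisfies (5), so $g_{n,k}\to\pi_k$ by (6). If $\theta(A)>\gamma>0$, take $B$ from Lemma 2.6 with $\eta=\gamma/2$ and put $h=\min\{G1_B,1\}$. Then $1-h$ satisfies (5) with $\varepsilon=0$. However, $1_B\le h\le G1_B$, so $(\overline h_n)$ diverges, a contradiction.

(iii): If $\liminf\pi_k>0$, light sets are finite. Then $\theta(A)=0$, and $A$ is concentrating by (i) and Lemma 2.5. Conversely, let $A$ be concentrating. It is Harnack by (ii) and (i). If $\liminf\pi_k=0$, there is an infinite light set $B$, and $f=G1_B$ is bounded by (12). The sequence $\xi=\sup f-f\geq 0$ satisfies $\xi_{n+1}=\overline\xi_n-1_B(n+1)$. It therefore satisfies (5) but cannot converge, a contradiction. ∎

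**Remark 2.8.** Condition (d) of [5, Algorithm 1.2] requires convergence in (5) only when $\sum\chi_n\varepsilon_n<\infty$, for some fixed $(\chi_n)$ with $\inf\chi_n>0$. The converse arguments in (ii) and (iii) use only finitely supported sequences $\varepsilon$. Hence, under (1), that condition is equivalent to concentration.

One more quantity will allow us to reach the value $\lambda_n=2$. For a Harnack matrix, define the *overlap coefficients*

$$\kappa_n=\frac1{\pi_{n+1}}\sum_{m>n}\pi_{m+1}\alpha_{m,n+1}\,\omega_{m,n},\qquad\text{where }\ \omega_{m,n}=\sum_j\min\{\alpha_{m,j},\alpha_{n,j}\},\tag{19}$$

with $\kappa_n=1$ if $\pi_{n+1}=0$. By (13), $\kappa_n\in[0,1]$.

In the examples we use the following consequence of (6), obtained by induction on $n$. If $k\le N$, then

$$(\forall m\ge N)\ \sum_{j\le N}\alpha_{m,j}g_{j,k}\ge d\,\alpha_m([0,N])\quad\Rightarrow\quad(\forall n>N)\ g_{n,k}\ge d.\tag{20}$$

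The same implication holds with equalities on both sides.

**Example 2.9** (segmenting matrices). *If* (3) *holds, then $\pi_k=\alpha_{k,k}$, $\theta(A)=0$, and $\kappa_n\ge(1-\alpha_{n+1,n+1})/2$.*

*Proof.* Write $t_k=\alpha_{k,k}$. Fix $k$ and, for $m\ge k$, let $p_m=\alpha_m([0,k])=\prod_{k<i\le m}(1-t_i)$. Then $\alpha_{m,k}=t_kp_m$, so (20) with $N=k$ gives $\pi_k=t_k\ge\alpha_{m,k}$. Dominated convergence yields $\theta(A)=0$. If $k=n+1$ and $t_k>0$, then $\omega_{m,n}=(1-t_k)p_m$. Since $p_m\to0$,

$$\kappa_n=(1-t_k)\sum_{m\ge k}t_{m+1}p_m^2\ge\frac{1-t_k}2\sum_{m\ge k}(p_m^2-p_{m+1}^2)=\frac{1-t_k}2.\qquad∎$$

**Example 2.10** (growing windows). *Let $(L_n)$ be integers with $L_0=1$ and $L_n\le L_{n+1}\le L_n+1$, and let $\overline x_n$ be the arithmetic mean of $x_{n-L_n+1},\dots,x_n$. Then $\pi_k\ge1/L_k$ and $\theta(A)=0$. If $L_n\to\infty$, then $A$ is not concentrating.*

*Proof.* Let $m\ge k$. If the $m$th window meets $[0,k]$, the intersection contains $k$ and has at most $L_k$ elements. Hence (20) with $N=k$ gives $\pi_k\ge1/L_k\ge\alpha_{m,k}$, and $\theta(A)=0$ by dominated convergence. Moreover, $\alpha_{k+i}([0,k])\ge1-i/L_k$ for $0\le i<L_k$, so (9) yields $\inf_{m>k}\pi_m\le2/L_k$. Theorem 2.7(iii) gives the last claim. ∎

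The next example places no restriction on how the remaining mass is distributed over the recent half of the orbit.

**Example 2.11** (Cesàro-type matrices). *Suppose that there are constants $0<a\le b$ such that*

$$a\le(n+1)\alpha_{n,j}\le b\qquad(0\le j\le n/2).\tag{21}$$

*Then $\inf_{k\ge1}k\pi_k>0$, $\pi(]k,2k])\le2/a$, $\theta(A)\le1-a/2$, and $\inf\kappa_n>0$. Thus $A$ is Harnack but not concentrating. The Cesàro matrix of order $r>0$,*

$$\alpha_{n,j}=\binom{n-j+r-1}{n-j}\Big/\binom{n+r}{n},$$

*satisfies* (21) *and has $\theta(A)=0$.*

*Proof.* Note that $b\ge\alpha_{0,0}=1$, and fix $k\ge1$. For $2k<j\le3k$, we have $g_{j,k}\ge\alpha_{j-1,k}\ge a/(3k)$. For $m\ge6k$,

$$\alpha_m(]2k,3k])\ge\frac{ak}{m+1},\qquad\alpha_m([0,6k])\le\frac{12bk}{m+1}.$$

The second bound follows from (21) if $m\ge12k$, and is trivial otherwise. Hence (20) with $N=6k$ gives $\pi_k\ge c/k$, where $c=a^2/(36b)$.

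By Kronecker's lemma, every light set $B$ therefore has density zero. Then (21) gives $\liminf\alpha_n(\mathbb N\setminus B)\ge a/2$, so $\theta(A)\le1-a/2$. For $k\le m<2k$ we have $\alpha_m([0,k])\ge a/2$, and (9) gives $\pi(]k,2k])\le2/a$. By Theorem 2.7, $A$ is Harnack and not concentrating.

Now let $k=n+1$. Split the sum in (13) as $\Sigma'+\Sigma''$, according to whether $m<3k$ or $m\ge3k$. The terms with $2k\le m<3k$ give $\Sigma'\ge ac/(9k)$. For $m\ge3k$ we have $\alpha_{m,k}\le b\,\alpha_m([0,k])/(ak)$, so $\Sigma''\le b/(ak)$ by (9). For $k\le m<3k$, the indices $j\le n/2$ give $\omega_{m,n}\ge a/6$. Thus

$$\kappa_n\ge\frac a6\cdot\frac{\Sigma'}{\Sigma'+\Sigma''}\ge\frac a6\Big(1+\frac{9b}{a^2c}\Big)^{-1}.$$

Finally, the Cesàro entries lie between two positive multiples of $(n-j+1)^{r-1}(n+1)^{-r}$. This gives (21). It also bounds $\alpha_n(B)$ by a multiple of $\big(\operatorname{card}(B\cap[0,n])/(n+1)\big)^{\min\{r,1\}}$, which tends to $0$ if $B$ is light. ∎

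## 3. CONVERGENCE ANALYSIS

Let $(T_n)$ be a sequence in $\mathfrak T$ and set $S=\bigcap_n\operatorname{Fix}T_n$. This set is closed and convex, because $\operatorname{Fix}T=\bigcap_y\{z:\langle z-Ty\mid y-Ty\rangle\le0\}$ for $T\in\mathfrak T$.

The first condition below is that of [7]. The second is the subsequential form of [7, Condition 3.2]. The third holds, in particular, when all the $T_n$ equal one firmly nonexpansive operator.

**Condition 3.1.** *If $(z_n)$ is bounded and $T_nz_n-z_n\to0$, then all weak sequential cluster points of $(z_n)$ belong to $S$.*

**Condition 3.2.** *If $(n_i)$ is strictly increasing, $(z_i)$ is bounded, and $T_{n_i}z_i-z_i\to0$, then $(z_i)$ has a strong cluster point.*

**Condition 3.3.** *The operators $T_n$ are firmly nonexpansive, and there exists $\mu\geq 1$ such that $\|T_my-y\|\le\mu\|T_ny-y\|$ for all $m$, $n$, and $y$.*

The variance of the averaged points enters the basic estimate for (4), as observed in [5, Thm. 3.1(ii)]. The following inequality turns it into a bound on the steps.

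**Lemma 3.4.** *Let $A$ be Harnack, let $(x_n)$ be a sequence in $\mathcal H$, and set $v_n=\sum_j\alpha_{n,j}\|x_j-\overline x_n\|^2$. Then*

$$\sum_n\pi_{n+1}\kappa_n\|x_{n+1}-\overline x_n\|^2\le9\sum_n\pi_{n+1}v_n.$$

*Proof.* For $m>n$ and $j\le n$,

$$\|x_{n+1}-\overline x_n\|^2\le3\big(\|x_{n+1}-\overline x_m\|^2+\|\overline x_m-x_j\|^2+\|x_j-\overline x_n\|^2\big).$$

Multiplying by $\min\{\alpha_{m,j},\alpha_{n,j}\}$ and summing over $j$, we get

$$\omega_{m,n}\|x_{n+1}-\overline x_n\|^2\le3\big(\|x_{n+1}-\overline x_m\|^2+v_m+v_n\big).$$

Multiply by $\pi_{m+1}\alpha_{m,n+1}$ and sum over all pairs $m>n$. Each of the three terms in parentheses contributes at most $\sum\pi_{n+1}v_n$. For the first two, sum over $n$ first. For the third, sum over $m$ first and use (13). ∎

We are ready for the main result.

**Theorem 3.5.** *Let $(x_n)$ be generated by* (4) *with $\lambda_n\in\,]0,2]$. Suppose that $A$ is Harnack, that $S\neq\varnothing$, that Condition 3.1 holds, and that*

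$$\sum_n\pi_{n+1}\lambda_n=\infty,\qquad\liminf\,(2-\lambda_n+\kappa_n)>0,\tag{22}$$

$$\sup_n\lambda_n\|e_n\|<\infty,\qquad\sum_n\pi_{n+1}\lambda_n\|e_n\|<\infty.\tag{23}$$

*Then $(x_n)$ is bounded, and there exist $x\in S$ and a light set $B$ such that the following hold.*

(i) *$x_n\rightharpoonup x$ as $n\to\infty$ in the infinite set $\mathbb N\setminus B$. If $A$ is concentrating, then $x_n\rightharpoonup x$.*

(ii) *If $\theta(A)=0$, then $\overline x_n\rightharpoonup x$.*

(iii) *If $\lambda_ne_n\to0$, and either $\lambda_n\to0$ or Condition 3.3 holds, then $x_n\rightharpoonup x$.*

(iv) *If Condition 3.2 holds, the convergence in* (i) *and* (ii) *is strong, and $x_n\to x$ as soon as $\lambda_ne_n\to0$.*

*Proof.* Set $r_n=T_n\overline x_n-\overline x_n$, $y_n=\overline x_n+\lambda_nr_n$, and $\varepsilon_n=\lambda_n\|e_n\|=\|x_{n+1}-y_n\|$.

*Step 1: basic estimates.* Let $z\in S$. Since $T_n\in\mathfrak T$, we have $\langle\overline x_n-z\mid r_n\rangle\le-\|r_n\|^2$. Hence $\|r_n\|\le\|\overline x_n-z\|$ and

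$$\|y_n-z\|^2\le\|\overline x_n-z\|^2-\lambda_n(2-\lambda_n)\|r_n\|^2.\tag{24}$$

In particular, $\|x_{n+1}-z\|\le\sum_j\alpha_{n,j}\|x_j-z\|+\varepsilon_n$. By Lemma 2.5, $(\|x_n-z\|)$ is bounded and converges essentially. It follows that $(\overline x_n)$, $(y_n)$, and $(r_n)$ are bounded.

With $v_n$ as in Lemma 3.4, $\|\overline x_n-z\|^2=\sum_j\alpha_{n,j}\|x_j-z\|^2-v_n$. Therefore (24) gives, for some constant $\gamma$,

$$\|x_{n+1}-z\|^2\le\sum_j\alpha_{n,j}\|x_j-z\|^2-v_n-\lambda_n(2-\lambda_n)\|r_n\|^2+\gamma\varepsilon_n.$$

By Lemma 2.5, $\sum\pi_{n+1}\big(v_n+\lambda_n(2-\lambda_n)\|r_n\|^2\big)<\infty$. Since $\lambda_n^2\|r_n\|^2\le2\|x_{n+1}-\overline x_n\|^2+2\varepsilon_n^2$, Lemma 3.4 and (23) give $\sum\pi_{n+1}\kappa_n\lambda_n^2\|r_n\|^2<\infty$. Now $2-\lambda_n+\kappa_n\lambda_n\ge\min\{1,2-\lambda_n+\kappa_n\}$, so (22) yields

$$\sum_n\pi_{n+1}\lambda_n\|r_n\|^2<\infty.\tag{25}$$

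*Step 2: convex test functions.* Let $\varphi\colon\mathcal H\to\mathbb R_+$ be convex and $1$-Lipschitz. Suppose that, for some $\tau>0$,

$$\varphi(y_n)=0\ \text{ for all large }n\text{ such that }\|r_n\|\le\tau.\tag{26}$$

We claim that $(\varphi(x_n))$ converges essentially to $0$.

Let $E=\{n:\varphi(y_n)>0\}$. By (25) and (26), $\sum_{n\in E}\pi_{n+1}\lambda_n<\infty$. Moreover,

$$\varphi(x_{n+1})\le\varphi(y_n)+\varepsilon_n\le\sum_j\alpha_{n,j}\varphi(x_j)+1_E(n)\lambda_n\|r_n\|+\varepsilon_n.$$

By Lemma 2.5, $(\varphi(x_n))$ has an essential limit $\ell\ge0$. Suppose that $\ell>0$. Then $\mathbb N$ is covered by the sets $E$, $\{n:\varepsilon_n\ge\ell/2\}$, and $\{n:\varphi(x_{n+1})<\ell/2\}$. The sum of $\pi_{n+1}\lambda_n$ over each of them is finite, which contradicts (22).

*Step 3: proof of* (i) *and* (ii). Since $\mathbb N$ is not light, the complements of light sets form a filter $\mathfrak F$. Essential convergence is convergence along $\mathfrak F$.

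Let $u$ be a unit vector such that $\sigma=\sup_{z'\in S}\langle z'\mid u\rangle<\infty$, and let $\eta>0$. The function $\varphi=(\langle\cdot\mid u\rangle-\sigma-\eta)^+$ satisfies (26) for some $\tau$. Otherwise there would be a subsequence with $r_{n_i}\to0$, $\langle y_{n_i}\mid u\rangle>\sigma+\eta$, and $y_{n_i}\rightharpoonup y$ for some $y$. Then $y\notin S$ and $\overline x_{n_i}\rightharpoonup y$. The sequence equal to $\overline x_n$ for $n\in\{n_i\}$ and to $z$ elsewhere would violate Condition 3.1.

By Step 2, every weak cluster point $x$ of $(x_n)$ along $\mathfrak F$ satisfies $\langle x\mid u\rangle\le\sigma+\eta$. As $u$ and $\eta$ are arbitrary and $S$ is closed and convex, $x\in S$. We now argue as in Opial [18]. If $x$ and $x'$ are two such cluster points, then $\|x_n-x\|^2-\|x_n-x'\|^2$ converges along $\mathfrak F$ by Step 1. Hence so does $\langle x_n\mid x-x'\rangle$, which forces $x=x'$. By weak compactness of closed balls, $(x_n)$ converges weakly along $\mathfrak F$ to a point $x\in S$.

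Assertion (ii) follows from the observation after (14), applied to the sequences $(\langle x_n\mid u\rangle)$, $u\in\mathcal H$.

For (i) we use a standard diagonal argument (cf. [15]). The points $x_n$ and $x$ lie in a ball of a separable closed subspace, on which the weak topology is induced by a metric $\rho$. The sets $B_i=\{n:\rho(x_n,x)>1/i\}$ are light. Choose $N_i$ such that $\pi(B_i\cap[N_i,\infty[)\le2^{-i}$. Then $B=\bigcup_{i\geq 1}(B_i\cap[N_i,\infty[)$ is light, and $\rho(x_n,x)\to0$ outside $B$. If $A$ is concentrating, $B$ is finite by Theorem 2.7(iii).

*Step 4: proof of* (iii). It suffices to show that $\lambda_nr_n\to0$. Indeed, we then have $x_{n+1}-\overline x_n\to0$. For each $u\in\mathcal H$, the sequence $\xi_n=|\langle x_n-x\mid u\rangle|$ therefore satisfies $(\Delta\xi)^+_n\to0$, and it tends to $0$ by Proposition 2.4(iv).

The case $\lambda_n\to0$ is clear, so assume Condition 3.3. The operator $U=\mathrm{Id}-T_0$ is firmly nonexpansive. Take a ball, of diameter $d$, that contains $z$ and all the $y_n$. For $\eta>0$, let $Z$ be the set of points $y$ in this ball with $\|Uy\|\le\eta$, and let $K$ be the closed convex hull of $Z$.

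The points of $K$ are approximate fixed points; this is the Hilbertian case of a result of Bruck [4]. Indeed, if $w=\sum a_iz_i$ is a convex combination of points of $Z$, then

$$\sum_ia_i\|Uw-Uz_i\|^2\le\sum_ia_i\langle Uw-Uz_i\mid w-z_i\rangle=\sum_ia_i\langle Uz_i\mid z_i-w\rangle\le\eta d.$$

Hence $\|Uw\|\le\eta':=\eta+\sqrt{\eta d}$ for all $w\in K$.

Let $\varphi$ be the distance to $K$. Since $\|Uy_n\|\le(\mu+2)\|r_n\|$, (26) holds with $\tau=\eta/(\mu+2)$. Thus $\xi_n=\varphi(x_n)$ converges essentially to $0$. As $z\in K$, it is bounded by $b=\sup\|x_n-z\|$, which does not depend on $\eta$.

The operator $\mathrm{Id}+\lambda_n(T_n-\mathrm{Id})$ is nonexpansive, maps $\overline x_n$ to $y_n$, and moves each point of $K$ by at most $2\mu\eta'$. Therefore

$$\xi_{n+1}\le\varphi(\overline x_n)+2\mu\eta'+\varepsilon_n\le\overline\xi_n+2\mu\eta'+\varepsilon_n.$$

Since $\|U\overline x_n\|\le\eta'+\varphi(\overline x_n)\le\eta'+\overline\xi_n$, Proposition 2.4(iv) gives

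$$\limsup\|U\overline x_n\|\le\eta'+2Cb/L+2L\mu\eta'.$$

Let $\eta\downarrow0$ and then $L\to\infty$. We obtain $\|r_n\|\le\mu\|U\overline x_n\|\to0$.

*Step 5: proof of* (iv). Let $\ell$ be the essential limit of $(\|x_n-x\|)$, and suppose that $\ell>0$. Then $B'=B\cup\{n:\|x_n-x\|<\ell/2\}$ is light. By (23) and (25),

$$\sum_n\pi_{n+1}\lambda_n\big(\|r_n\|^2+\varepsilon_n+1_{B'}(n+1)\big)<\infty.$$

In view of (22), there is a subsequence such that $r_{n_i}\to0$, $\varepsilon_{n_i}\to0$, and $n_i+1\notin B'$. By Condition 3.2, $(\overline x_{n_i})$ has a strong cluster point, and hence so does $(x_{n_i+1})$. This point is $x$ by (i), which contradicts $\|x_{n_i+1}-x\|\ge\ell/2$.

Thus $\xi_n=\|x_n-x\|$ converges essentially to $0$. We may now choose $B$ as in Step 3 with the norm distance in place of $\rho$. If $\theta(A)=0$, then $\|\overline x_n-x\|\le\overline\xi_n\to0$. Finally, $(\Delta\xi)_{n+1}\le\varepsilon_n$, so $\xi_n\to0$ by Proposition 2.4(iv) when $\varepsilon_n\to0$. ∎

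**Remark 3.6.** Let $A$ be concentrating. Then (22) and (23) hold as soon as $\sum\lambda_n=\infty$, $\limsup\lambda_n<2$, and $\sum\lambda_n\|e_n\|<\infty$. If moreover $\inf\lambda_n>0$, then $r_n\to0$ and $\varepsilon_n\to0$, and Step 5 needs Condition 3.2 only for $n_i=i$, which is the form assumed in [7]. Hence both parts of [7, Thm. 3.5] are recovered.

We now show that the conditions on $A$ and the exceptional set in (i) are sharp. The construction uses slowly turning directions, an idea that goes back to the counterexamples of Genel and Lindenstrauss [11] and Hundal [14]; see also [2].

**Theorem 3.7.** *Consider* (4) *with $\lambda_n\equiv1$.*

(i) *If $A$ is not Harnack, there are errors $e_n\to0$ in $\mathbb R$ that satisfy* (23) *and for which the orbits with $T_n\equiv\mathrm{Id}$ are unbounded.*

(ii) *Suppose that $A$ has no anchor and that $\theta(A)>0$. Then there are a Hilbert space, projectors $T_n$ satisfying Condition 3.1 with $S\ne\varnothing$, and an orbit with at most one nonzero error such that $(\overline x_n)$ does not converge weakly.*

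(iii) *Suppose that $A$ is Harnack and that $B$ is an infinite light set. Then there are a Hilbert space, projectors as in* (ii), *and an error-free orbit such that no subsequence of $(x_n)_{n\in B}$ converges weakly to the point $x$ of Theorem 3.5.*

*Proof.* (i): Since (11) fails, homogeneity and (8) provide sequences $\varepsilon^i\ge0$ with $\sup\varepsilon^i+\sum_k\pi_k\varepsilon^i_k\le2^{-i}$ and $\sup G\varepsilon^i>i$. By truncation, we may take them finitely supported. Let $\varepsilon=\sum_i\varepsilon^i$ and $e_n=\varepsilon_{n+1}$. Then $e_n\to0$, (23) holds, and $x_n=x_0-\varepsilon_0+(G\varepsilon)_n$ is unbounded.

*A construction for* (ii) *and* (iii). Suppose that $A$ has no anchor, and let $B\subset\mathbb N\setminus\{0\}$. We construct an error-free orbit in $\mathcal H=\mathbb R\times L^2(\mathbb R)$ whose first coordinate $s=(s_n)$ satisfies

$$\tfrac1{32}1_B\le s\le G1_B.\tag{27}$$

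By (10), choose $0=N_0<N_1<\cdots$ such that

$$\sup_n\sum_{k>N_{i+1}}g_{n,k}\alpha_{k-1}([0,N_i])\le2^{-i-2}\qquad(i\in\mathbb N).$$

Set $i(0)=0$, and $i(k)=i$ for $N_{i-1}<k\le N_i$. Let $\tau_0=0$ and $\tau_k=\alpha_{k-1}(\{j:i(j)\le i(k)-2\})$ for $k\geq 1$. Summing the preceding bounds over $i$ gives $G\tau\le1/2$.

Let $t_i=\sum_{l=1}^i1/l$, and let $u_i\in L^2(\mathbb R)$ be the function $t\mapsto\exp(-2(t-t_i)^2)$ divided by its norm. Then $\langle u_i\mid u_j\rangle=\exp(-(t_i-t_j)^2)$, $u_i\rightharpoonup0$, and

$$p_i:=\prod_{l=1}^i\langle u_{l-1}\mid u_l\rangle\ge e^{-2}>1/8.$$

For $k\ge1$, define

$$K_k=\begin{cases}\{(s',a\,u_{i(k)}):0\le s'\le1,\ 0\le a\le1\}&\text{if }k\notin B,\\ \{(s',a\,u_{i(k)}):0\le a\le s'\le1\}&\text{if }k\in B,\end{cases}$$

and let $T_n$ be the projector onto $K_{n+1}$. Then $S=[0,1]\times\{0\}$. Condition 3.1 holds because $T_nz_n\in K_{n+1}$ and $u_{i(n+1)}\rightharpoonup0$.

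Start from $x_0=(0,u_0)$ and write $x_k=(s_k,a_ku_{i(k)})$. The projection of $\overline x_{k-1}$ onto the plane $\mathbb R\times\mathbb Ru_{i(k)}$ has coordinates $(\overline s_{k-1},a_k')\in[0,1]^2$, where

$$a_k'=\sum_j\alpha_{k-1,j}\langle u_{i(j)}\mid u_{i(k)}\rangle a_j.$$

If $k\in B$ and $a'_k>\overline s_{k-1}$, projecting onto $K_k$ replaces both coordinates by their average. Otherwise it leaves them unchanged. Hence $\Delta s\le1_B$, which gives the upper bound in (27).

In both cases the sum of the coordinates is preserved. Thus $b_k=s_k+a_k$ satisfies

$$b_k=\overline s_{k-1}+a_k'\ge\sum_j\alpha_{k-1,j}\langle u_{i(j)}\mid u_{i(k)}\rangle b_j.$$

We claim that $b_k\ge p_{i(k)}(1-(G\tau)_k)$. This holds for $k=0$. For $k\ge1$, keep only the indices $j<k$ with $i(j)\ge i(k)-1$, for which $\langle u_{i(j)}\mid u_{i(k)}\rangle p_{i(j)}=p_{i(k)}$. By induction,

$$b_k\ge p_{i(k)}\big(1-\tau_k-(PG\tau)_k\big)=p_{i(k)}\big(1-(G\tau)_k\big).$$

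Hence $b_k\ge1/16$. For $k\in B$ we get $s_k\ge b_k/2\ge1/32$, and (27) is proved.

(ii): Suppose first that the $k$th column of $G$ diverges for some $k$; necessarily $k\ge1$. Take $\mathcal H=\mathbb R$, $T_n\equiv\mathrm{Id}$, $x_0=0$, and the single error $e_{k-1}=1$. Then $\overline x_n=g_{n+1,k}$ for $n\ge k$, so the means diverge.

If all columns converge, choose $\gamma\in\,]0,\theta(A)[$ and take $B$ from Lemma 2.6 with $\eta=\gamma/64$. By (27), $\liminf\overline s_n\le\gamma/64$ and $\limsup\overline s_n\ge\gamma/32$.

(iii): $A$ has no anchor by Proposition 2.4(i). Delete finitely many elements of $B$ so that $0\notin B$ and $\pi(B)\le1/(128C)$, and consider the orbit constructed above. Let $D=\{G1_B\ge1/64\}$. For each $M$, the sequence $f=G1_{B\cap[0,M]}$ agrees with $G1_B$ on $[0,M]$ and has limit at most $\pi(B)$. Lemma 2.3 gives $G1_{D\cap[0,M]}\le2C$, so $D$ is light by (8). By (27), the first coordinate of $x$ is at most $1/64$, whereas $s_n\ge1/32$ on $B$. ∎

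Theorems 2.7(i), 3.5(ii), and 3.7(ii), together with Proposition 2.4(iii), yield an exact criterion in the original setting of [7].

**Corollary 3.8.** *Suppose that $A$ has no anchor. Then the following are equivalent.*

(i) *$\theta(A)=0$.*

(ii) *In every Hilbert space, the means of every orbit of* (4) *converge weakly to a point in $S$ whenever $S\ne\varnothing$, Condition 3.1 holds, $0<\inf\lambda_n\le\sup\lambda_n<2$, and $\sum\|e_n\|<\infty$.*

**Remark 3.9.** Neither series condition in Theorem 3.5 can be dropped. Let $A$ be Harnack and $\mathcal H=\mathbb R$. If $e_n\ge0$ and $\sum\pi_{n+1}\lambda_ne_n=\infty$, the orbits with $T_n\equiv\mathrm{Id}$ tend to $+\infty$ by (8). If $\sum\pi_{n+1}\lambda_n<\infty$, take $e_n\equiv0$ and $T_ny=\operatorname{sign}(y)(|y|-1)^+$, so that $S=\{0\}$. Then $x_{n+1}\ge\overline x_n-\lambda_n$, and (12) gives $\inf x_n>0$ when $x_0$ is large.

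## 4. APPLICATIONS

Condition 3.1 is verified in [7, Sec. 4.1] for extrapolated parallel methods built from firmly nonexpansive operators, demicontractions, or subgradient projectors. Under the assumptions made there on the operators, Theorem 3.5 applies to these methods as well. We detail two cases in which Condition 3.3 is also available.

### 4.1. Mann's original process

**Corollary 4.1.** *Let $R\colon\mathcal H\to\mathcal H$ be quasi-nonexpansive, with $\operatorname{Fix}R\ne\varnothing$ and $R-\mathrm{Id}$ demiclosed at $0$. Suppose that $A$ is Harnack and that $\liminf\kappa_n>0$. Let*

$$x_{n+1}=R\,\overline x_n+d_n,$$

*where $(d_n)$ is bounded and $\sum\pi_{n+1}\|d_n\|<\infty$. Then:*

(i) *If $\theta(A)=0$, then $(\overline x_n)$ converges weakly to a fixed point of $R$.*

(ii) *If $R$ is nonexpansive and $d_n\to0$, then $(x_n)$ converges weakly to a fixed point of $R$.*

*Proof.* Apply Theorem 3.5 with $T_n\equiv(\mathrm{Id}+R)/2\in\mathfrak T$, $\lambda_n\equiv2$, and $e_n=d_n/2$. Condition 3.1 is the demiclosedness assumption, and (22) holds because $\mathbb N$ is not light. In (ii), Condition 3.3 holds with $\mu=1$. ∎

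**Example 4.2.** Let $R$ be nonexpansive with a fixed point, so that $R-\mathrm{Id}$ is demiclosed [18]. Let $A$ satisfy (21), for instance a Cesàro matrix of any order $r>0$. By Example 2.11 and Corollary 4.1(ii), the process (2) converges weakly to a fixed point of $R$. Since $\pi(]k,2k])\le2/a$, this remains true with errors as large as $\|d_n\|=O(1/\log^2n)$. None of these matrices is concentrating, and they need not be segmenting.

**Remark 4.3.** For a regular segmenting matrix, Example 2.9 and Corollary 4.1(i) give weak convergence of the means when $\limsup\alpha_{n,n}<1$. Dotson's assumption $\liminf\alpha_{n,n}>0$ is therefore not needed for this conclusion. On the other hand, Groetsch's theorem for nonexpansive operators allows $\limsup\alpha_{n,n}=1$, and we do not recover that case.

### 4.2. Proximal iterations with long memory

Let $M\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $J_\gamma=(\mathrm{Id}+\gamma M)^{-1}$ for $\gamma>0$. The next result extends [7, Cor. 4.6(i)].

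**Corollary 4.4.** *Let $(x_n)$ be generated by* (4) *with $T_n=J_{\gamma_n}$ and $\lambda_n\in\,]0,2]$. Suppose that $M^{-1}0\ne\varnothing$, that $\inf\gamma_n>0$, that $A$ is Harnack, and that* (22) *and* (23) *hold. Then $(x_n)$ converges weakly, outside a light set, to a zero $x$ of $M$. Moreover:*

(i) *If $\theta(A)=0$, then $\overline x_n\rightharpoonup x$.*

(ii) *If $\sup\gamma_n<\infty$ and $\lambda_ne_n\to0$, then $x_n\rightharpoonup x$.*

*Proof.* The resolvents are firmly nonexpansive, hence in $\mathfrak T$, and their fixed point set is $M^{-1}0$. Let $y\in\mathcal H$, $p=y-J_\gamma y$, and $q=y-J_{\gamma'}y$. Monotonicity gives $\langle q-p\mid p/\gamma-q/\gamma'\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$\big(\|p\|-\|q\|\big)\big(\|p\|/\gamma-\|q\|/\gamma'\big)\le0,$$

so that $\|p\|\le\max\{1,\gamma/\gamma'\}\|q\|$. Taking $\gamma=\inf\gamma_n$ and $\gamma'=\gamma_n$, we deduce Condition 3.1 from the demiclosedness of $J_\gamma-\mathrm{Id}$. If $(\gamma_n)$ is bounded, the same inequality gives Condition 3.3 with $\mu=\sup\gamma_n/\inf\gamma_n$. The assertions now follow from Theorem 3.5. ∎
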